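\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{mathtools,amssymb,amsthm,graphicx,tikz}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareRobustCommand{\ivee}{\mathbin{\rotatebox[origin=c]{-90}{$\geqslant$}}}
\newcommand{\window}{\boxplus}
\newcommand{\tuple}[1]{\langle #1 \rangle}
\newcommand{\M}{\mathcal{M}}
\newcommand{\inqB}{\mathsf{InqB}}
\newcommand{\inqM}{\mathsf{InqM}}
\newcommand{\MC}{\mathsf{MC}}
\newcommand{\MCanti}{\overline{\mathsf{MC}}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}

\title{A short proof that Model Checking for inquisitive propositional and modal logic is $\PSPACE$-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

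\section{Introduction}\label{section:introduction}

This paper gives a short proof of a theorem of Grilletti and Ciardelli \cite{GC}: the \emph{model checking problems} for \emph{inquisitive propositional logic} $\inqB$ and \emph{inquisitive modal logic} $\inqM$ are $\PSPACE$-complete, and so are the complementary problems.\footnote{As in \cite{GC}, the input comprises a finite model over an arbitrary finite vocabulary, a state and a formula. The result can equally be stated for alternating polynomial time, since $\mathsf{AP}=\PSPACE$ \cite{CKS}.}

Inquisitive logics treat questions alongside statements by evaluating formulas at sets of worlds, called \emph{information states}. The model checking problem asks whether a given state \emph{supports} a given formula. An implication quantifies over all substates of the current state, which suggests that nested implications can simulate a quantified Boolean formula. The obstacle is that support is \emph{persistent}: it passes from a state to its substates. So the language has no Boolean negation with which to turn one quantifier into its dual.

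Related lower bounds for \emph{team logics} concern richer languages. Model checking is $\PSPACE$-complete for modal intuitionistic dependence logic \cite{ELY}, and for propositional team logic with Boolean negation (see \cite{HKVV}, where the result is also credited to M\"uller). For $\inqB$, the only earlier proof we know is that of \cite{GC}. It represents partial Boolean valuations by states called \emph{switchings}, in models that go back to \cite{EL} and \cite[Ch.~7]{Yang}. It then uses two devices: an antecedent $D_k$ to choose the value of a variable, and a consequent $S_k$ to imitate Boolean negation at a switching. These are combined in a positive and a negative translation, defined by mutual recursion.

We borrow from \cite{GC} the switchings and, up to notation, the formulas $S_k$. Our observation is that \emph{the consequent alone both chooses and negates}. By persistency, if an implication has a counterexample, then it has one among the minimal states that fail its consequent. The minimal states that fail $S_k$ are exactly the switchings in which $k$ variables have a value. So, at a switching in which only $k-1$ variables have a value, $\phi\to S_k$ says that neither value of the next variable leads to support of $\phi$. A negated existential quantifier is all that alternation requires, and the whole translation becomes
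\begin{equation*}
    (\cdots((\zeta^*\to S_l)\to S_{l-1})\cdots)\to S_1,
\end{equation*}
where $\zeta^*$ and each $S_k$ are inquisitive disjunctions of atoms. Its correctness follows from one induction, whose step has a single case. We need neither the formulas $D_k$, nor the two polarities, nor an induction on the quantifier-free part, nor an inductive estimate of size. For the upper bound, one deterministic recursion replaces the two alternating algorithms of \cite{GC}. The only result we use without proof is the $\PSPACE$-completeness of quantified Boolean formulas.

Section \ref{section:preliminaries} fixes the definitions. Section \ref{section:algorithm} describes the inputs and proves the upper bound. Section \ref{section:complexity} contains the reduction and the main theorem, and Section \ref{section:conclusions} some closing remarks.

\section{Preliminaries}\label{section:preliminaries}

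We collect here what the proof needs; see \cite{Ciardelli} for background on inquisitive logic and \cite{Papadimitriou} for complexity theory. Hardness always refers to polynomial-time many-one reductions.

\subsection{Inquisitive propositional and modal logic}

\begin{definition}[Syntax]
    With $p$ ranging over a vocabulary of atoms, the formulas of $\inqM$ are given by
    \begin{equation*}
        \phi \;::=\; \bot \mid p \mid \phi\land\phi \mid \phi\ivee\phi \mid \phi\to\phi \mid \Box\phi \mid \window\phi .
    \end{equation*}
    Those without $\Box$ and $\window$ are the formulas of $\inqB$. The connective $\ivee$ is \emph{inquisitive disjunction}.
\end{definition}

\begin{definition}[Models]
    A \emph{model for $\inqB$} is a pair $\M=\tuple{W,V}$, where $W$ is a non-empty set of \emph{worlds} and $V(p)\subseteq W$ for each atom $p$. Subsets of $W$ are called \emph{states}. A \emph{model for $\inqM$} has in addition a map $\Sigma$ giving each world $w$ a non-empty set of states $\Sigma(w)$ that is closed under subsets.
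\end{definition}

\begin{definition}[Support]\label{definition:support}
    The relation $\M,s\vDash\phi$, read ``$s$ supports $\phi$'', is defined as follows. We omit $\M$ when it is understood.
    \begin{equation*}
    \begin{array}{lcl}
        s\vDash\bot &\iff& s=\emptyset\\
        s\vDash p &\iff& s\subseteq V(p)\\
        s\vDash\phi\land\psi &\iff& s\vDash\phi \text{ and } s\vDash\psi\\
        s\vDash\phi\ivee\psi &\iff& s\vDash\phi \text{ or } s\vDash\psi\\
        s\vDash\phi\to\psi &\iff& t\vDash\psi \text{ for every } t\subseteq s \text{ with } t\vDash\phi\\
        s\vDash\Box\phi &\iff& \bigcup\Sigma(w)\vDash\phi \text{ for every } w\in s\\
        s\vDash\window\phi &\iff& t\vDash\phi \text{ for every } w\in s \text{ and } t\in\Sigma(w)
    \end{array}
    \end{equation*}
\end{definition}

\noindent
We rely on one well-known property of this semantics.

\begin{proposition}[Persistency]\label{proposition:persistency}
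    If $s\vDash\phi$ and $t\subseteq s$, then $t\vDash\phi$.
\end{proposition}
\begin{proof}
    By induction on $\phi$. For $\land$ and $\ivee$, apply the inductive hypothesis. Every other clause is a condition on all elements, or on all subsets, of $s$, and so is inherited by $t$.
\end{proof}

\subsection{Quantified Boolean formulas}

A \emph{literal} is a variable $x_i$ or its negation $\bar x_i$. We regard a \emph{clause} as a set of literals, and a formula in conjunctive normal form (CNF) as a set of clauses. Thus a Boolean valuation satisfies a CNF iff the set of literals it makes true meets every clause.

\begin{theorem}[{\cite{SM}; see \cite[Th.~19.1]{Papadimitriou}}]\label{theorem:qbf}
    It is $\PSPACE$-complete to decide the truth of a sentence
    \begin{equation}\label{eq:qbf}
        \theta=\exists x_1\forall x_2\exists x_3\cdots Q_l x_l\,\zeta,
    \end{equation}
    where the quantifiers alternate and $\zeta$ is a CNF in the variables $x_1,\dots,x_l$.
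\end{theorem}

\noindent
By appending dummy quantifiers and adding the clause $\{x_1,\bar x_1\}$ if necessary, we assume that $l$ is even and positive and that $\zeta$ has at least one clause. Writing each $\forall x$ as $\neg\exists x\neg$ then turns $\theta$ into $\exists x_1\neg\exists x_2\neg\cdots\exists x_l\neg\zeta$. In other words, $\theta$ is equivalent to $\theta_0$, where
\begin{equation}\label{eq:theta}
    \theta_l:=\zeta, \qquad\qquad \theta_{k-1}:=\exists x_k\,\neg\theta_k \quad (1\le k\le l).
\end{equation}

\section{Encoding and model checking algorithm}\label{section:algorithm}

From now on, models and vocabularies are finite, and we encode them as in \cite{GC}. A state of a model with $n$ worlds is a string of $n$ bits, and $V$ is a table with one bit for each world and atom. Each $\Sigma(w)$ is given by a list $L(w)$ of states whose closure under subsets is $\Sigma(w)$.\footnote{This covers both listing all of $\Sigma(w)$ and listing only its maximal elements. Under either convention, well-formed inputs are recognized in polynomial time: one checks, respectively, that the list is closed under deleting one world from a state, or that it is an antichain.}

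For $\mathsf{L}\in\{\inqB,\inqM\}$, an \emph{instance} is a triple $\tuple{\M,s,\phi}$ made of a model for $\mathsf{L}$, a state of that model and a formula of $\mathsf{L}$ in its vocabulary. The problem $\MC(\mathsf{L})$ consists of the instances with $\M,s\vDash\phi$, and $\MCanti(\mathsf{L})$ of those with $\M,s\nvDash\phi$. The usual depth-first evaluation gives the upper bound.

\begin{theorem}\label{theorem:upper}
    For $\mathsf{L}\in\{\inqB,\inqM\}$, both $\MC(\mathsf{L})$ and $\MCanti(\mathsf{L})$ belong to $\PSPACE$.
\end{theorem}
\begin{proof}
    Reject malformed inputs, and otherwise run Definition \ref{definition:support} as a recursive procedure at the state $s$. Atoms and $\bot$ are tested directly, and $\land$ and $\ivee$ take two recursive calls. For $\psi\to\chi$, enumerate the states $t\subseteq s$ with an $n$-bit counter and evaluate $\psi$ and $\chi$ at each. For $\Box\psi$, evaluate $\psi$ at $\bigcup L(w)=\bigcup\Sigma(w)$ for each $w\in s$. For $\window\psi$, evaluate $\psi$ at each $t\in L(w)$ for each $w\in s$, which suffices by persistency.

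    Let $N$ be the length of the input. Calls are made one after another, reusing space, and always to proper subformulas, so at most $N$ are active at once. Each stores a constant number of states, pointers into the input and truth values, which take $O(N)$ bits. Hence we determine whether $s\vDash\phi$ in deterministic space $O(N^2)$.
\end{proof}

\section{Complexity of Model Checking for \texorpdfstring{$\inqB$}{InqB}}\label{section:complexity}

Fix a sentence $\theta$ as in \eqref{eq:qbf}. We first describe a model whose states encode Boolean valuations, and then the formulas that simulate the quantifiers. Next we define the translation and prove it correct. Last, we check that it can be computed in polynomial time.

\subsection{The model and its switchings}

The worlds are the literals: $W:=\{x_1,\bar x_1,\dots,x_l,\bar x_l\}$. In particular, clauses are sets of worlds. The vocabulary has an atom $p_c$ for each clause $c$ that belongs to $\zeta$ or has one of the forms $\{x_i\}$, $\{\bar x_i\}$, $\{x_i,\bar x_i\}$. We let $\M_\theta:=\tuple{W,V}$, where
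\begin{equation*}
    V(p_c):=W\setminus c .
\end{equation*}
So a state supports $p_c$ iff it is disjoint from $c$. The following states correspond to those of \cite[Def.~8]{GC}.

\begin{definition}[Switchings]
    Let $0\le k\le l$. For a Boolean valuation $\sigma$ of $x_1,\dots,x_k$, let $s_\sigma$ be the state obtained from $W$ by deleting the $k$ literals that $\sigma$ makes false. States of this form are called \emph{$k$-switchings}.
\end{definition}

\noindent
The only $0$-switching is $W$, and an $l$-switching $s_\sigma$ is the set of literals that $\sigma$ makes true. Moreover, $s_\tau\subseteq s_\sigma$ holds iff $\tau$ falsifies every literal that $\sigma$ does, that is,
\begin{equation}\label{eq:extends}
    s_\tau\subseteq s_\sigma \iff \tau\text{ extends }\sigma .
\end{equation}

\subsection{Some special formulas}

For a non-empty set $\xi=\{c_1,\dots,c_r\}$ of the clauses above, put $\xi^*:=p_{c_1}\ivee\cdots\ivee p_{c_r}$. A state fails this disjunction iff it fails each disjunct, so
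\begin{equation}\label{eq:meets}
    s\nvDash\xi^* \iff s\text{ meets every clause of }\xi .
\end{equation}
We apply this construction to $\zeta$ and, for $1\le k\le l$, to the following partition of $W$:
\begin{equation*}
    \gamma_k:=\big\{\{x_1,\bar x_1\},\dots,\{x_k,\bar x_k\},\;\{x_{k+1}\},\{\bar x_{k+1}\},\dots,\{x_l\},\{\bar x_l\}\big\}.
\end{equation*}
The $k$-switchings are exactly the states that contain one world from each block of $\gamma_k$ (see Figure \ref{fig:blocks}). We write $S_k:=\gamma_k^*$.\footnote{Up to the names of the worlds, this formula is supported by the same states as the $S_k$ of \cite{GC}. The property used there (Lemma~10) is that a $k$-switching is its own only substate failing $S_k$. Our atoms $p_c$ are merely a convenience: in the model of \cite{GC}, each world $w$ has a formula $C_w$ supported just by $\{w\}$ and $\emptyset$, and $\bigwedge_{w\in c}(C_w\to\bot)$ can serve as $p_c$.}

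\begin{figure}
    \centering
    \begin{tikzpicture}[
        world/.style={circle,draw,inner sep=1pt,minimum size=6mm},
        chosen/.style={world,fill=black!20}]
        \foreach \x in {0,1.5}
            \draw[rounded corners] (\x-.45,.45) rectangle (\x+.45,-1.55);
        \foreach \x in {3,4.5} {
            \draw[rounded corners] (\x-.45,.45) rectangle (\x+.45,-.45);
            \draw[rounded corners] (\x-.45,-.65) rectangle (\x+.45,-1.55);
        }
        \node[chosen] at (0,0) {$x_1$};
        \node[world] at (0,-1.1) {$\bar x_1$};
        \node[world] at (1.5,0) {$x_2$};
        \node[chosen] at (1.5,-1.1) {$\bar x_2$};
        \node[chosen] at (3,0) {$x_3$};
        \node[chosen] at (3,-1.1) {$\bar x_3$};
        \node[chosen] at (4.5,0) {$x_4$};
        \node[chosen] at (4.5,-1.1) {$\bar x_4$};
    \end{tikzpicture}
    \caption{The blocks of $\gamma_2$ for $l=4$. The shaded worlds, one from each block, form the $2$-switching $s_\sigma$ with $\sigma(x_1)=1$ and $\sigma(x_2)=0$.}
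    \label{fig:blocks}
\end{figure}

\begin{lemma}\label{lemma:key}
    For every state $s$ of $\M_\theta$, every formula $\phi$ of $\inqB$ and $1\le k\le l$,
    \begin{equation*}
        s\nvDash\phi\to S_k \iff \text{some $k$-switching included in $s$ supports }\phi .
    \end{equation*}
\end{lemma}
\begin{proof}
    By \eqref{eq:meets}, the left side says that some $t\subseteq s$ supports $\phi$ and meets every block of $\gamma_k$. Given such a $t$, keep just one of its worlds in each block. The result is a $k$-switching, and it supports $\phi$ by persistency. Conversely, a $k$-switching included in $s$ and supporting $\phi$ is itself such a $t$.
\end{proof}

\subsection{The translation}

We follow the recursion \eqref{eq:theta}, with one implication for each quantifier:
\begin{equation*}
    \phi_l:=\zeta^*, \qquad\qquad \phi_{k-1}:=\phi_k\to S_k \quad (1\le k\le l).
\end{equation*}
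Under this translation, truth corresponds to \emph{failure} of support.

\begin{lemma}\label{lemma:translation}
    For $0\le k\le l$ and every Boolean valuation $\sigma$ of $x_1,\dots,x_k$,
    \begin{equation*}
        s_\sigma\nvDash\phi_k \iff \sigma(\theta_k)=1 .
    \end{equation*}
\end{lemma}
\begin{proof}
    We use downward induction on $k$. For $k=l$, the state $s_\sigma$ is the set of literals true under $\sigma$. By \eqref{eq:meets}, both sides say that this set meets every clause of $\zeta$.

    Assume the claim for some $k\ge1$, and let $\sigma$ be a valuation of $x_1,\dots,x_{k-1}$. With $\tau$ ranging over the valuations of $x_1,\dots,x_k$ that extend $\sigma$, we have
    \begin{align*}
        s_\sigma\nvDash\phi_k\to S_k
        &\iff s_\tau\vDash\phi_k \text{ for some }\tau
            &&\text{by Lemma \ref{lemma:key} and \eqref{eq:extends}}\\
        &\iff \tau(\theta_k)=0 \text{ for some }\tau
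            &&\text{by inductive hypothesis}\\
        &\iff \sigma(\exists x_k\neg\theta_k)=1 .
    \end{align*}
    This is the claim for $k-1$.
\end{proof}

\noindent
The case $k=0$ is the reduction we are after.

\begin{corollary}\label{corollary:reduction}
    The sentence $\theta$ is true iff $\M_\theta,W\nvDash\phi_0$.
\end{corollary}

\subsection{Complexity}

Suppose that $\zeta$ has $h$ clauses. The model $\M_\theta$ has $2l$ worlds and at most $h+3l$ atoms, and each bit of its table records whether a literal lies outside a clause. The formula
\begin{equation}\label{eq:formula}
    \phi_0=(\cdots((\zeta^*\to S_l)\to S_{l-1})\cdots)\to S_1
\end{equation}
lists the $h$ atoms of $\zeta^*$, followed by the $2l-k$ atoms of each $S_k$. So the instance $\tuple{\M_\theta,W,\phi_0}$ can be written down from $\theta$ in polynomial time, and the main theorem follows.

\begin{theorem}[Grilletti and Ciardelli \cite{GC}]\label{theorem:main}
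    Each of $\MC(\inqB)$, $\MCanti(\inqB)$, $\MC(\inqM)$ and $\MCanti(\inqM)$ is complete for $\PSPACE$.
\end{theorem}
\begin{proof}
    Membership is Theorem \ref{theorem:upper}. Deciding truth of the sentences \eqref{eq:qbf} is $\PSPACE$-hard by Theorem \ref{theorem:qbf}, and so is deciding their falsity, because $\PSPACE$ is closed under complement. By Corollary \ref{corollary:reduction}, the map $\theta\mapsto\tuple{\M_\theta,W,\phi_0}$ reduces the first problem to $\MCanti(\inqB)$ and the second to $\MC(\inqB)$. For $\inqM$, expand $\M_\theta$ by setting $\Sigma(w):=\{\emptyset\}$ for every $w$. This does not affect the support of $\phi_0$, which contains no modality.
\end{proof}

\section{Conclusions}\label{section:conclusions}

We have reproved the $\PSPACE$-completeness of model checking for $\inqB$ and $\inqM$ by simulating each quantifier with a single implication. Persistency, which rules out Boolean negation, is also what makes this possible: it lets us shrink any counterexample to $\phi\to S_k$ to a $k$-switching, so no antecedent is needed to force a choice.

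The shape of \eqref{eq:formula} shows in addition that, with the vocabulary as part of the input, hardness needs neither $\land$ nor $\bot$. It already holds for left-nested chains of implications between inquisitive disjunctions of atoms. The same reduction therefore applies to any logic that has these formulas and interprets them over explicitly given finite models as in Definition \ref{definition:support}.

\end{document}
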